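\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal B_Q}

\title{Expanding One Square: A Short Proof of Optimality and Regret for Target-Weighted Neyman Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Target-Weighted Neyman Allocation (TWNA) divides an experiment among groups and treatment arms so that group effects are estimated well for a deployment population. Dang, Pham, and Nguyen prove two theorems about it: the oracle design is the unique optimum, and the design computed from a pilot has vanishing regret. We derive both, under their assumptions, by expanding a single square that contains a free parameter. One value of the parameter gives optimality and uniqueness, and another gives the regret bound. The argument needs no calculus, compactness, or quoted inequality. It also proves more. A small relative error $\delta$ in the pilot standard deviations inflates the design criterion by at most the sharp factor $1/(1-\delta^2)$, even when treatment probabilities are clipped.
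\end{abstract}

\section{Introduction}

An experimenter who reports group average treatment effects (GATEs) for a deployment population must choose how many units to recruit from each group and how many of them to treat. \citet{dang2026} solve this problem with \textbf{TWNA}. Their Theorem~1 identifies the best design when outcome variances are known. Their Theorem~2 shows that a pilot of size $n_0$ recovers this design, with regret $O_p(n_0^{-1/2})$.

Their two proofs use different tools. The first applies Cauchy--Schwarz within groups and then across groups, and tracks both equality cases. The second follows the pilot error through two quotients, a clipping map, and a Euclidean projection, and finishes with the mean-value theorem on a compact set. This raises a question: \textbf{Can one calculation show both that the oracle is optimal and that the pilot design is nearly so?}

It can. When a design is described by the share of the sample in each group--arm cell, its regret is the residual sum of squares from fitting a known vector by a multiple of those shares. The oracle is the only design that fits exactly. The pilot supplies a multiple whose residuals are just the weighted pilot errors.

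\subsection{Toy Example}

Take two groups with deployment shares $0.64$ and $0.36$, and with (treated, control) standard deviations $(5,2.5)$ and $(10,5)$. Multiplying by the square roots of the shares gives $w=(4,2,6,3)$, with total $15$. A design with cell shares $x$ has criterion $B=\sum_i w_i^2/x_i$, and for every $t$,
\[
  \sum_i\frac{(w_i-tx_i)^2}{x_i}=B-225+(t-15)^2 .
\]
At $t=15$ this says that $B\ge225$, with equality only at $x=w/15$.

Now let the pilot be $20\%$ too high in the treated cells and $20\%$ too low in the control cells. It reports $\hat w=(4.8,1.6,7.2,2.4)$ and selects $x=\hat w/16$. At $t=16$ every residual is $\pm0.2w_i$, so the left side is $0.04B$. Hence $B=224/0.96$, which is $3.7\%$ above the optimum.

This note makes two contributions.
\begin{enumerate}
\item It proves both theorems of \citet{dang2026} from the general form of this identity, including their clipping rule and allocation floor.
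\item It obtains from the same lines a sharp finite-sample bound, and with it the regret rate $O_p(n_0^{-1})$. Their appendix derives this rate in a remark, by a Taylor expansion, under the extra hypothesis that the optimum is interior. That hypothesis is not needed here.
\end{enumerate}

\section{Related Work}

The argument draws on three lines of work: optimal allocation, the cost of departing from it, and pilot-based design.

\emph{Optimal allocation.} Sampling in proportion to weighted standard deviations is the rule of \citet{neyman1934}, and \citet{stuart1954} derived it from Cauchy--Schwarz. Treating each group--arm cell as a stratum is also known; \citet[Section~5.2]{yamin2026} uses these coordinates for the average treatment effect. The shortest earlier route to the oracle theorem that we know is to pass to cells and invoke Cauchy--Schwarz once, together with its equality case.

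\emph{Departures from the optimum.} \citet[Section~5A.1]{cochran1977} writes the excess variance of an allocation as a weighted sum of its squared deviations from Neyman's, and bounds the proportional excess by the square of the largest relative deviation. Equation~(2.2) of \citet{yamin2026} is the two-arm form of that formula. The factor $1/(1-\delta^2)$ is the constant in the inequality of \citet{kantorovich1948}. Bounds of this type appear in \citet{tukey1948} for weighted means, in \citet{kish1976} for sample designs, and in \citet[Section~2.3]{fonseca2026} for minimum-variance portfolios.

\emph{Pilot-based design.} \citet{hahn2011} choose treatment probabilities from a first wave of data. \citet{zhao2023} bounds the ratio of achieved to optimal variance for two arms, and \citet{cai2024} show that plug-in rules can do badly when the pilot is small.

\emph{Gap and positioning.} The identity we use is classical. It is the quadratic in the textbook proof of Cauchy--Schwarz, and at the oracle value of its parameter it is Cochran's formula. For the oracle theorem alone, the saving over the shortest classical route is therefore modest: the inequality and its equality case become one expansion. The main saving comes from two further observations. First, setting the parameter equal to the \emph{pilot's} normalizing constant cancels the normalization, so regret is bounded directly by the input errors. Second, clipping preserves the bound on each residual. These replace the perturbation analysis in the regret theorem. None of the results cited above is used in the proofs.

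\section{Method}

We use the model and notation of \citet{dang2026}. There are $K$ fixed groups with known deployment shares $q_k>0$ summing to one. In group $k$, the outcome under arm $a\in\{0,1\}$ has standard deviation $\sigma_{ak}>0$. Put $s_k=\sigma_{1k}+\sigma_{0k}$, and fix $\epsilon\in(0,1/2)$.

\subsection{Design Criterion and Oracle Design}

A design $(\rho,e)$ consists of sample shares $\rho_k>0$ summing to one and treatment probabilities $e_k\in[\epsilon,1-\epsilon]$. With budget $M$, group $k$ receives $m_k=M\rho_k$ units. To first order, the target-weighted mean squared error of the GATE estimates is $M^{-1}$ times
\[
  \B(\rho,e)=\sum_{k=1}^K\frac{q_k}{\rho_k}
  \left(\frac{\sigma_{1k}^2}{e_k}+\frac{\sigma_{0k}^2}{1-e_k}\right).
\]
Define
\[
  Z=\sum_{k=1}^K\sqrt{q_k}\,s_k,\qquad
  \rho_k^\star=\frac{\sqrt{q_k}\,s_k}{Z},\qquad
  e_k^\star=\frac{\sigma_{1k}}{s_k}.
\]

\begin{theorem}[Oracle design]\label{thm:oracle}
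Let $e_k^\star\in[\epsilon,1-\epsilon]$ for all $k$, as is the case under Assumption~\ref{ass:pos} below. Then $(\rho^\star,e^\star)$ is the only design that minimizes $\B$, and the minimum is $Z^2$. In particular, $m_k^\star\propto\sqrt{q_k}\,(\sigma_{1k}+\sigma_{0k})$.
\end{theorem}

The proof writes $\B-Z^2$ as a sum of squares that vanishes only at the oracle. All proofs are in Appendix~A.

\subsection{Two-Stage TWNA}

A pilot of size $n_0$ yields estimates $\hat\sigma_{ak}\ge0$. Set
\[
  \hat s_k=\hat\sigma_{1k}+\hat\sigma_{0k},\qquad
  \hat Z=\sum_{k=1}^K\sqrt{q_k}\,\hat s_k,\qquad
  \tilde\rho_k=\frac{\sqrt{q_k}\,\hat s_k}{\hat Z},\qquad
  \tilde e_k=\frac{\hat\sigma_{1k}}{\hat s_k},
\]
reading the last two as $1/K$ and $1/2$ when their denominators vanish. TWNA then applies two safeguards. It clips $\tilde e_k$ to $[\epsilon,1-\epsilon]$, which gives $\hat e_k$. For a fixed floor $\rho_{\min}\in(0,1/K)$, it takes $\hat\rho$ to be the point of $\{\rho:\rho_k\ge\rho_{\min},\ \sum_k\rho_k=1\}$ nearest to $\tilde\rho$ in Euclidean distance.

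\subsection{Theoretical Guarantees}

The hypotheses are those of \citet{dang2026}.

\begin{assumption}[Positivity]\label{ass:pos}
There are constants $0<c_\sigma<C_\sigma<\infty$ such that, for all $a$ and $k$,
\[
  c_\sigma\le\sigma_{ak}\le C_\sigma,\qquad
  e_k^\star\in[\epsilon,1-\epsilon],\qquad
  \rho_k^\star>\rho_{\min}.
\]
\end{assumption}

\begin{assumption}[Pilot consistency]\label{ass:pilot}
$\Delta_{n_0}=\max_{a,k}|\hat\sigma_{ak}-\sigma_{ak}|$ tends to zero in probability.
\end{assumption}

We measure the pilot error and the slack in the floor by
\[
  \delta=\max_{a,k}\left|\frac{\hat\sigma_{ak}}{\sigma_{ak}}-1\right|,
  \qquad
  \delta_0=\frac{\min_k\rho_k^\star-\rho_{\min}}{\min_k\rho_k^\star+\rho_{\min}}.
\]
Under Assumption~\ref{ass:pos}, $\delta_0$ is a constant in $(0,1)$.

\begin{theorem}[TWNA regret]\label{thm:regret}
Under Assumption~\ref{ass:pos}, every pilot with $\delta\le\delta_0$ satisfies
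\begin{gather}
  0\le\B(\hat\rho,\hat e)-\B(\rho^\star,e^\star)
  \le\frac{\delta^2}{1-\delta^2}\,\B(\rho^\star,e^\star),
  \label{eq:regret}\\
  \max_k|\hat e_k-e_k^\star|\vee\max_k|\hat\rho_k-\rho_k^\star|
  \le\frac{2\delta}{1-\delta}.
  \label{eq:design}
\end{gather}
If Assumption~\ref{ass:pilot} also holds, the regret in \eqref{eq:regret} and the design error in \eqref{eq:design} tend to zero in probability. If $\Delta_{n_0}=O_p(n_0^{-1/2})$, the regret is $O_p(n_0^{-1})$, and in particular $O_p(n_0^{-1/2})$.
\end{theorem}

The last two sentences contain every conclusion of Theorem~2 of \citet{dang2026}.

\section{Discussion}

Bound \eqref{eq:regret} says that TWNA has efficiency at least $1-\delta^2$ relative to the oracle. Standard deviations known to within $10\%$ thus give at least $99\%$ efficiency, provided $\delta_0\ge0.1$. The number of groups, the deployment shares, and the floor enter only through the threshold $\delta_0$.

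Assumption~\ref{ass:pos} allows $e_k^\star$ to equal $\epsilon$ or $1-\epsilon$. The clip can then be active with non-vanishing probability however large the pilot is, and the design is not differentiable in the pilot estimates at the true values. The proof needs no separate treatment of this case.

As in \citet{dang2026}, both theorems concern the first-order criterion before sample sizes are rounded. Their proposition on uncertain deployment weights is a separate result, which we do not reprove.

\section{Conclusion}

The optimality of the oracle and the regret bound for TWNA are two evaluations of one quadratic, at the true normalizing constant $Z$ and at its pilot estimate $\hat Z$.

\section*{Appendix A: Proofs}

\paragraph{The criterion in cell shares.}
For a design $(\rho,e)$, put
\[
  x_{1k}=\rho_ke_k,\qquad x_{0k}=\rho_k(1-e_k),\qquad
  w_{ak}=\sqrt{q_k}\,\sigma_{ak}.
\]
The shares $x_{ak}$ are positive. Summing over all $2K$ cells, the definitions give $\sum w_{ak}^2/x_{ak}=\B(\rho,e)$, $\sum w_{ak}=Z$, and $\sum x_{ak}=1$. So for every real $t$,
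\begin{equation}\label{eq:square}
  \sum_{a,k}\frac{(w_{ak}-t\,x_{ak})^2}{x_{ak}}
  =\B(\rho,e)-2tZ+t^2
  =\B(\rho,e)-Z^2+(t-Z)^2 .
\end{equation}

\paragraph{Theorem~\ref{thm:oracle} (Oracle Design).}
\emph{Statement.} If $(\rho^\star,e^\star)$ is feasible, it is the unique minimizer of $\B$, with value $Z^2$.

\begin{proof}
At $t=Z$, identity \eqref{eq:square} shows that $\B(\rho,e)\ge Z^2$, with equality if and only if $x=w/Z$. Since $\rho_k=x_{1k}+x_{0k}$ and $e_k=x_{1k}/\rho_k$, this holds exactly when $(\rho,e)=(\rho^\star,e^\star)$.
\end{proof}

\paragraph{Theorem~\ref{thm:regret} (TWNA Regret).}
\emph{Statement.} Under Assumption~\ref{ass:pos}, bounds \eqref{eq:regret} and \eqref{eq:design} hold when $\delta\le\delta_0$, and they imply the stated limits and rate.

\begin{proof}
Let $\delta\le\delta_0$ and $I=[1-\delta,1+\delta]\subset(0,\infty)$. Each $\hat\sigma_{ak}/\sigma_{ak}$ lies in $I$. So do $\hat s_k/s_k$ and $\hat Z/Z$, which are weighted averages of these ratios. In particular, no denominator vanishes.

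\emph{Floor.} We have $\hat\rho=\tilde\rho$, because
\[
  \tilde\rho_k=\frac{\hat s_k/s_k}{\hat Z/Z}\,\rho_k^\star
  \ge\frac{1-\delta_0}{1+\delta_0}\,\rho_k^\star\ge\rho_{\min}.
\]

\emph{Clip.} The cell shares $\hat x$ of $(\hat\rho,\hat e)$ therefore satisfy
\begin{equation}\label{eq:ratios}
  \frac{\hat Z\hat x_{1k}}{w_{1k}}=\frac{\hat s_k\hat e_k}{\sigma_{1k}},
  \qquad
  \frac{\hat Z\hat x_{0k}}{w_{0k}}=\frac{\hat s_k(1-\hat e_k)}{\sigma_{0k}}.
\end{equation}
The right sides are affine in $\hat e_k$. They equal $\hat\sigma_{ak}/\sigma_{ak}$ at $\tilde e_k$ and $\hat s_k/s_k$ at $e_k^\star$. The clipping interval contains $e_k^\star$, so $\hat e_k$ lies between $\tilde e_k$ and $e_k^\star$. Hence both ratios in \eqref{eq:ratios} lie in $I$, that is, $|w_{ak}-\hat Z\hat x_{ak}|\le\delta w_{ak}$.

\emph{Regret.} At $t=\hat Z$, identity \eqref{eq:square} now gives
\[
  \B(\hat\rho,\hat e)-Z^2
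  \le\sum_{a,k}\frac{\delta^2w_{ak}^2}{\hat x_{ak}}
  =\delta^2\,\B(\hat\rho,\hat e).
\]
Thus $\B(\hat\rho,\hat e)\le Z^2/(1-\delta^2)$, which with Theorem~\ref{thm:oracle} is \eqref{eq:regret}.

\emph{Design error.} Each of $\hat\rho_k/\rho_k^\star=(\hat s_k/s_k)/(\hat Z/Z)$ and $\hat e_k/e_k^\star=(\hat s_k\hat e_k/\sigma_{1k})/(\hat s_k/s_k)$ is a quotient of two points of $I$, and so is within $2\delta/(1-\delta)$ of $1$. Since $\rho_k^\star,e_k^\star\le1$, this gives \eqref{eq:design}.

\emph{Limits.} Since $\delta\le\Delta_{n_0}/c_\sigma$, Assumption~\ref{ass:pilot} gives $P(\delta\le\delta_0)\to1$. On that event, the design error is at most a fixed multiple of $\Delta_{n_0}$ and the regret is at most a fixed multiple of $\Delta_{n_0}^2$. The limits and the rate follow.
\end{proof}

\begin{remark}[Sharpness]
Let $\sigma_{1k}=\sigma_{0k}$, $\hat\sigma_{1k}=(1+\delta)\sigma_{1k}$, and $\hat\sigma_{0k}=(1-\delta)\sigma_{0k}$ for all $k$, with $0\le\delta\le\min\{\delta_0,1-2\epsilon\}$. Then $\hat\rho=\rho^\star$ and $\hat e_k=(1+\delta)/2$, so each group's term in $\B$ is its oracle value times
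\[
  \frac12\left(\frac1{1+\delta}+\frac1{1-\delta}\right)=\frac1{1-\delta^2}.
\]
The upper bound in \eqref{eq:regret} is therefore attained for every $K$ and $q$.
\end{remark}

\end{document}
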